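# Estimating a Mean Count Through a Rounded Average: How Much Bias Can Be Removed and at What Cost in Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts are often published only as a rounded average. For example, an agency may report average daily deaths over $n$ days to the nearest integer, so that the total $Y$ is known only through $U=n[Y/n]$. Rivera et al. computed the bias of $U$ and proposed a likelihood-based correction. In this paper, we determine how far any estimator based on one such $U$ can reduce the bias, when ties are rounded up.

Let $Y$ be Poisson with mean $\theta=n\lambda$. The bias of $U$ is at most $n/2$. Fix $0<\varepsilon<1/2$ and a number $\Lambda$ above an explicit threshold $\lambda_\varepsilon$. We show that the least variance of an estimator with bias at most $\varepsilon n$ for $0\le\lambda\le\Lambda$ is $\exp\{(\Lambda/\lambda_\varepsilon)^{n/2+o(n)}\}$, which is doubly exponential in $n$.

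When $\theta$ is unrestricted and $n\ge3$, there is a critical moment. Among estimators with a finite $p$th moment at every $\theta$, the minimax bias is zero if $p<n/(n-2)$. Otherwise it is positive and equals $n/2-O(\sqrt{n\log n})$. In the latter class, a shift of $U$ has the fastest possible decay of bias as $\theta\to\infty$, including the constant. The methods are applied to a binomial probability of success and to excess deaths.

## 1 Introduction

Rounding makes a published figure easier to read, but it can hide much of a small count. After Hurricane Maria, for instance, early mortality information for Puerto Rico was available as rounded daily averages. Motivated by this, Rivera et al. (2021) studied a total $Y$ of $n$ counts that is observed only through
$$U=n[Y/n],\qquad [x]=\lfloor x+1/2\rfloor .$$
They derived the generating function and moments of $U$ and showed that its bias oscillates with the parameter. They also proposed a maximum likelihood estimator (MLE) as a partial remedy, and left the calibration of rounding errors for future work.

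The effect of rounding on moments has been studied since Sheppard (1898); see Schneeweiss et al. (2010) for a review. Janson (2006, 2025) gives exact formulas for continuous and discrete variables, and Plaue and Gutzeit (2026) give sharp bounds on the errors of Sheppard's corrections. These results concern particular statistics.

For arbitrary estimators, van Zwet (1966) showed that censoring usually prevents unbiased estimation in the Poisson model. Doss and Sethuraman (1989) showed that when no unbiased estimator exists, sending the bias to zero sends the variance to infinity. Derumigny and Schmidt-Hieber (2023) developed general quantitative inequalities for the bias–variance trade-off. We know of no earlier work that determines this trade-off, or the minimax bias, for a rounded count.

Since $|U-Y|\le n/2$, the bias of $U$ is at most $n/2$. The Poisson mean is identified by the distribution of $U$, so one may hope that some other function of $U$ does much better. How much of the bias can be removed, and what does removing it cost?

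Our lower bounds attach to each estimator a power series whose exponents are $n$ apart. It is classical that the growth of such a gap series on one ray restricts its growth in the plane, and hence its coefficients (Macintyre, 1952; Gaier, 1966; Anderson and Binmore, 1971; Korevaar, 2000). We use this principle with constants that are explicit in $n$. One of our constructions uses polynomial approximation, a familiar way to reduce bias (Cai and Low, 2011; Wu and Yang, 2016). The other adapts the classical examples of entire functions with $n$ asymptotic values.

Section 2 states the bounds and the matching constructions for the Poisson case, followed by a bound for the binomial case. Section 3 treats excess deaths and gives a numerical bound for the Hurricane Maria example. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Properties of Estimators Based on the Proxy $U$

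Let $n\ge2$, $k_0=\lceil n/2\rceil$ and $\mathcal K=\{k_0,k_0+n,k_0+2n,\dots\}$. The value of $U$ changes between $Y=k-1$ and $Y=k$ exactly when $k\in\mathcal K$. Thus every real function of $U$ has the form
$$T=t(Y)=t_0+\sum_{k\in\mathcal K}d_k\,\mathbf 1\{Y\ge k\}.\tag{1}$$
We call $T$ an *estimator* if it is integrable at every parameter value, and we call the $d_k$ its jumps. The lower bounds also cover randomized estimators, because conditioning on $U$ preserves the bias and increases neither the variance nor any absolute moment of order at least one.

Throughout, we write
$$\omega=e^{2\pi i/n},\qquad\text{and, for } n\ge3,\qquad \sigma=\sec(\pi/n),\quad \tau=\tan(\pi/n).$$
For an entire function $J$, let $M(R)=\log^+\max_{|z|\le R}|J(z)|$. The first lemma is a quantitative Phragmén–Lindelöf inequality.

**Lemma 1.** *Let $n\ge3$ and let $J$ be entire with $|J(\omega z)|=|J(z)|$. Suppose that $|J(x)|\le Ae^{\alpha x}$ for $0\le x\le\Theta$, where $A\ge1$ and $\alpha\ge0$. Then, for $z=x+iy$ with $|z|\le\Theta$ and $0\le\arg z\le2\pi/n$,*
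$$\log|J(z)|\le\log A+\alpha(x+\tau y)+\frac4\pi\Big(\frac{|z|}{\Theta}\Big)^{n/2}M(\Theta).\tag{2}$$
*In this sector, $|z|\le x+\tau y\le\sigma|z|$.*

### 2.1 Poisson Case

Let $Y\sim\text{Poisson}(\theta)$ with $\theta=n\lambda\ge0$, and write $f_k(\theta)=e^{-\theta}\theta^k/k!$. For an estimator $T$, define
$$\mu(\theta)=\operatorname E_\theta(T),\qquad b(\theta)=\mu(\theta)-\theta,\qquad J(z)=\sum_{k\in\mathcal K}d_k\frac{z^k}{k!}.$$
No estimator is unbiased, since by completeness this would force $t(y)=y$ for all $y$. For $1\le p<\infty$, let $\mathcal T_p$ be the class of estimators with $\operatorname E_\theta|T|^p<\infty$ for every $\theta$.

**Lemma 2.**

*(a) Formula (1) defines an estimator if and only if $J$ is entire. In that case $J(\omega z)=\omega^{k_0}J(z)$ and $J'(\theta)=e^\theta\mu'(\theta)$.*

*(b) If $|b|\le B$ on $[0,\Theta]$, then $|J(x)|\le(1+2B)e^x$ on $[0,\Theta]$.*

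*(c) Let $p>1$ and $q=p/(p-1)$. Then $T\in\mathcal T_p$ if and only if $M(R)=o(R^q)$.*

*(d) For all $\theta,R>0$,*
$$M(R)\le\tfrac12\log^+\operatorname{Var}_\theta(T)+\log(1+R)+\frac\theta2+\frac{R^2}{2\theta}.$$

Suppose that $n\ge3$ and $|b|\le B$ on $[0,\Theta]$. Lemma 1, Lemma 2(b) and Cauchy's coefficient estimate give
$$|d_k|\,f_k(\rho)\le(1+2B)\exp\Big\{(\sigma-1)\rho+\frac4\pi\Big(\frac\rho\Theta\Big)^{n/2}M(\Theta)\Big\},\qquad0<\rho\le\Theta.\tag{3}$$
By Lemma 2(d), the variance enters this exponent only through its logarithm, multiplied by $(\rho/\Theta)^{n/2}$. Unless the variance is enormous, the first jumps are therefore moderate. The mean $\mu$ then resembles a staircase and cannot follow $\theta$ closely.

#### 2.1.1 The Cost in Variance of Reducing the Bias

For $0<\varepsilon<1/2$, put
$$\lambda_\varepsilon=\begin{cases}2\varepsilon,&\varepsilon<1/4,\\ 2\varepsilon+1/2,&\varepsilon\ge1/4.\end{cases}$$

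**Theorem 1.** *Fix $0<\varepsilon<1/2$, $\Lambda>\lambda_\varepsilon$ and $\lambda_0>0$. Let $V_n$ be the infimum of $\operatorname{Var}_{n\lambda_0}(T)$ over all estimators with $|b(\theta)|\le\varepsilon n$ for $0\le\theta\le\Lambda n$. Then*
$$\lim_{n\to\infty}\frac1n\log\log V_n=\frac12\log\frac{\Lambda}{\lambda_\varepsilon}.$$
*This rate is attained by bounded estimators that do not depend on $\lambda_0$.*

For example, suppose the daily rate is known to be at most 3. The proxy $U$ has bias at most $0.5n$ and variance $O(n^2)$. Lowering the bias to $0.49n$ forces the variance above $\exp(2^{n/2})$ for large $n$, at any fixed positive rate.

The threshold $\lambda_\varepsilon$ is sharp: when $\Lambda<\lambda_\varepsilon$, the proof gives an estimator with the required bias and variance $O(n^2)$. The discontinuity at $\varepsilon=1/4$ arises because the cell $\{U=0\}$ is half as wide as the others.

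For comparison, the two-point inequality $(\operatorname E_PT-\operatorname E_QT)^2\le\chi^2(Q,P)\operatorname{Var}_P(T)$ gives at most $e^{O(n)}$ when applied to two fixed rates. Indeed, the two probabilities of $\{U=0\}$ already differ by at least $e^{-O(n)}$.

#### 2.1.2 Minimax Bias and a Critical Moment

We now let $\theta$ range over $[0,\infty)$ and ask only that a moment be finite. Define
$$B_{n,p}=\inf_{T\in\mathcal T_p}\ \sup_{\theta\ge0}|b(\theta)|,\qquad p_n=\frac n{n-2},$$
with $p_2=\infty$.

**Theorem 2.**

*(a) If $n\ge2$ and $1\le p<p_n$, then $B_{n,p}=0$.*

*(b) If $n\ge3$ and $p\ge p_n$, then $B_{n,p}=B_n$ does not depend on $p$, is attained, and is positive. For an absolute constant $C$,*
$$\frac n2-C\sqrt{n\log n}\le B_n\le\frac n2 .$$

Thus estimators with finite variance can have arbitrarily small uniform bias when $n=2$ or $3$, and cannot when $n\ge4$. When $n\ge5$, Lemma 2(c,d) shows that a finite variance at a single $\theta>0$ already places $T$ in $\mathcal T_{p_n}$. An estimator with worst-case bias below $B_n$ then has infinite variance at every $\theta>0$.

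#### 2.1.3 Bias for Large $\theta$

Let $U^\circ=U$ for odd $n$ and $U^\circ=U-1/2$ for even $n$. In our notation, Corollary 1 of Rivera et al. (2021) states that the bias of $U^\circ$ is
$$b^\circ(\theta)=\sum_{j=1}^{n-1}\frac{\omega^{jk_0}}{1-\omega^j}\,e^{(\omega^{-j}-1)\theta}.\tag{4}$$
It decays like $e^{-\kappa\theta}$, where $\kappa=1-\cos(2\pi/n)$. Under the critical moment condition, neither this exponent nor the constant in front can be improved.

**Theorem 3.** *If $n\ge3$ and $T\in\mathcal T_{p_n}$, then*
$$\limsup_{\theta\to\infty}e^{\kappa\theta}|b(\theta)|\ge\frac1{\sin(\pi/n)},$$
*with equality for $T=U^\circ$. If $n=3$ or $4$, the left side is infinite for every other $T\in\mathcal T_{p_n}$.*

Theorems 2(b) and 3 apply to the MLE, and to every other estimator that grows at most exponentially in $U$. Below the critical moment, much faster decay is possible, and the attainable rates can be described exactly.

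**Theorem 4.** *Let $n\ge2$, $1<p<p_n$ and $q=p/(p-1)$. Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing. There is an estimator $T\in\mathcal T_p$ with*
$$|b(\theta)|\le e^{-w(\theta)}\quad\text{for all }\theta\ge0$$
*if and only if $w(\theta)=o(\theta^q)$.*

For instance, an average of three counts admits an estimator with finite variance and bias at most $10^{-6}\exp(-\theta^{1.9})$ for all $\theta$. With four counts, no estimator with finite variance has bias $o(e^{-\theta})$.

### 2.2 Binomial Case

Now let $Y\sim\text{Binomial}(mn,\phi)$. The estimator $U/(mn)$ has bias at most $1/(2m)$. For large $n$ this worst-case bound is essentially optimal, however large a variance is allowed.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $m\ge2$, $n\ge3$ and every function $\hat\phi$ of $U$,*
$$\sup_{0\le\phi\le1}\big|\operatorname E_\phi(\hat\phi)-\phi\big|\ge\frac1m\Big(\frac12-C\sqrt{\frac{\log n}n}\Big).$$

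## 3 Applications

### 3.1 Excess Deaths From Two Rounded Averages

Let independent Poisson totals with means $\theta_1$ and $\theta_2$ count the deaths in $n_1$ days before and $n_2$ days after an emergency. Only their proxies $U_1$ and $U_2$ are available. The expected excess is $\beta=\theta_2-(n_2/n_1)\theta_1$, which may have either sign.

Rivera et al. (2021) examine $L=U_2-(n_2/n_1)U_1$, whose bias is at most $n_2$. One might hope that a joint function of $U_1$ and $U_2$ could make the two rounding errors cancel. In the worst case they add exactly.

**Corollary 1.** *Let $n_1,n_2\ge2$ and $1\le p<\infty$. Among functions of $(U_1,U_2)$ with a finite $p$th moment at every $(\theta_1,\theta_2)\in[0,\infty)^2$, the infimum of the worst-case absolute bias for $\beta$ is*
$$B_{n_2,p}+\frac{n_2}{n_1}B_{n_1,p}.$$
*For $p=2$, this is $(1-o(1))\,n_2$ as $\min(n_1,n_2)\to\infty$.*

Thus $L$ is asymptotically minimax for bias among estimators with finite variance.

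### 3.2 Deaths From Falls After Hurricane Maria

Rivera et al. (2021) consider deaths from falls over periods of $n=42$ days and judge the mean for a period to be at most 50. We allow any $\theta\in[0,50]$. The bias of $U$ is substantial in this range; at $\theta=14$ it is about $-12$ deaths. The effect described by Theorem 1 is already severe at this sample size.

**Result 1.** *Let $n=42$. If $|b(\theta)|\le5$ for $0\le\theta\le50$, then $\operatorname{Var}_\theta(T)>\exp(10^7)$ for every $1\le\theta\le50$.*

Bounded estimators with this bias do exist, since one can truncate an estimator from Theorem 4. Result 1 shows that none of them is usable.

## 4 Discussion

Rivera et al. (2021) found that their corrections counter rounding only in part. For worst-case bias, our results show that this limitation comes from the data. On a sufficiently wide range of Poisson rates, any fixed proportional improvement on the bound $n/2$ costs a doubly exponential variance. Over all rates, and for large $n$, it costs the existence of a moment of order $n/(n-2)$. The estimators we construct establish sharpness and are not meant for practice.

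The results concern one rounded average per period, ties rounded up, and parameter ranges that start at zero. They leave room for gains in mean squared error at particular parameter values, such as those reported for the MLE. They do not cover several independent averages with a common mean, or noise added before rounding. We have not determined the exact value of $B_n$, or the size of $V_n$ when $\Lambda=\lambda_\varepsilon$.

## Appendix A: Proofs

We use the following standard facts. For the first two see Ransford (1995) and Levin (1996), for the next two DeVore and Lorentz (1993), and for the last Sion (1958).

- **Two-constants theorem.** Let $F$ be entire, and consider a bounded sector or a slit disc. Suppose that $\log|F|\le m_1$ on a part of the boundary with harmonic measure $h(z)$, and $\log|F|\le m_2$ on the rest. Then $\log|F(z)|\le m_1h(z)+m_2(1-h(z))$ inside.
- **Type formula.** For an entire function $\sum a_kz^k$ and $q>0$, $\limsup R^{-q}M(R)=(eq)^{-1}\limsup k|a_k|^{q/k}$.
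- **Jackson's theorem.** If $g\in C^j[-1,1]$ and $D\ge j$, some polynomial of degree at most $D$ is uniformly within $C_jD^{-j}\max|g^{(j)}|$ of $g$.
- **Bernstein's inequality.** A polynomial of degree at most $D$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc. Its coefficients obey the same bound.
- **Minimax theorem.** Let a function on a product of two convex subsets of topological vector spaces be affine and continuous in each variable. If the first set is compact, the minimum over it commutes with the supremum over the second.

### A.1 Proof of Lemma 1

We have $x+\tau y=\sigma|z|\cos(\arg z-\pi/n)$. This lies between $|z|$ and $\sigma|z|$ in the sector.

Let $F(z)=A^{-1}J(z)e^{-\alpha(1-i\tau)z}$, so that $\log|F|=\log|J|-\log A-\alpha(x+\tau y)$. By the hypothesis and the symmetry, $\log|F|\le0$ on both radii of the sector. On the arc, $\log|F|\le M(\Theta)$.

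The map $\zeta=(z/\Theta)^{n/2}$ takes the sector to the upper half of the unit disc. There the harmonic measure of the arc is
$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}=\frac2\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}\le\frac4\pi\arctan|\zeta|\le\frac4\pi|\zeta| .$$
The two-constants theorem gives (2). ∎

### A.2 Proof of Lemma 2

Let $p\ge1$. The series $\sum|t(y)|^p\theta^y/y!$ converges for every $\theta$ exactly when $|t(y)|=O(\eta^yy!^{1/p})$ for every $\eta>0$. This is equivalent to
$$|d_k|=O(\eta^kk!^{1/p})\quad\text{for every }\eta>0.\tag{5}$$
One direction follows from $d_k=t(k)-t(k-1)$. For the other, the sequence $\eta^kk!^{1/p}$ is log-convex, so (1) and (5) give
$$|t(y)|\le|t_0|+Cy\,(1+\eta^yy!^{1/p})=O\big((2\eta)^yy!^{1/p}\big).$$

For $p=1$, (5) says that $J$ is entire. For $p>1$, by Stirling's formula it says that $k^{1/q}|d_k/k!|^{1/k}\to0$, and the type formula gives (c). The symmetry in (a) holds because every exponent is congruent to $k_0$ modulo $n$. Differentiating $\mu(\theta)=e^{-\theta}\sum t(y)\theta^y/y!$ gives
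$$\mu'(\theta)=\sum_{k\in\mathcal K}d_kf_{k-1}(\theta)=e^{-\theta}J'(\theta).\tag{6}$$

For (b), integration by parts yields
$$J(x)=\int_0^xe^s(1+b'(s))\,ds=e^x-1+e^xb(x)-b(0)-\int_0^xe^sb(s)\,ds,$$
and the bound follows.

For (d), adding a constant to $T$ does not change $J$, so assume that $\operatorname E_\theta(T)=0$. By the Cauchy–Schwarz inequality,
$$\sum_k|d_k|\frac{R^k}{k!}\le(1+R)\sum_y|t(y)|\frac{R^y}{y!}\le(1+R)\big(e^\theta\operatorname{Var}_\theta(T)\big)^{1/2}e^{R^2/(2\theta)}.\qquad∎$$

### A.3 Proof of Theorem 1

Put $\Theta=\Lambda n$. Constants in this proof do not depend on $n$, and $n$ is large.

#### A.3.1 Lower bound

Fix $a\in(\lambda_\varepsilon,\Lambda)$. There is a closed interval $I\subset(0,a)$ of length greater than $2\varepsilon$ that avoids $1/2,3/2,\dots$. It can be taken inside $(0,\min(a,1/2))$ if $\varepsilon<1/4$, and inside $(1/2,\min(a,3/2))$ otherwise.

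Suppose that $T$ satisfies the bias constraint and $\log\operatorname{Var}_{n\lambda_0}(T)\le(\Lambda/a)^{n/2}$. Lemma 2(d) gives $M(\Theta)\le\frac12(\Lambda/a)^{n/2}+O(n)$. Since $\sigma-1=O(n^{-2})$, inequality (3) yields
$$|d_k|f_k(\rho_k)\le Cn,\qquad\text{where }\rho_k=\min(k,an).$$

Let $\theta/n\in I$ and $s=\theta/\rho_k$. Then
$$\frac{f_k(\theta)}{f_k(\rho_k)}=e^{-\rho_k(s-1-\log s)}\,s^{k-\rho_k}.$$
For $k\in\mathcal K$, the number $\rho_k/n$ lies in $[\min(a,1/2),a]$. It either equals $a$ or is within $1/(2n)$ of one of $1/2,3/2,\dots$. Hence $s$ stays away from 1, and the first factor is at most $e^{-cn}$ for some $c>0$.

Using (6) and $f_{k-1}(\theta)=(k/\theta)f_k(\theta)$, we obtain
$$|\mu'(\theta)|\le Cne^{-cn}\sum_{k\in\mathcal K}\frac k\theta\Big(\frac{\max I}{a}\Big)^{(k-an)^+}=O(ne^{-cn}).$$
So $b$ falls by $n|I|-o(1)>2\varepsilon n$ across the interval $nI$, which contradicts the bias constraint. Therefore $\log V_n\ge(\Lambda/a)^{n/2}$ for large $n$. Letting $a\downarrow\lambda_\varepsilon$ gives the lower bound.

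#### A.3.2 Upper bound

Fix $\eta>0$ and $0<a<\lambda_\varepsilon$, with $a>1/2$ if $\varepsilon\ge1/4$. We estimate the two terms of $\theta=\min(\theta,an)+(\theta-an)^+$ separately.

*Step 1.* We find $T_0$ with $|T_0|\le n$ whose error $e_0(\theta)=\operatorname E_\theta(T_0)-\min(\theta,an)$ satisfies $|e_0|\le\varepsilon n-4$ for all $\theta$. If $\varepsilon<1/4$, take $T_0=an/2$.

Otherwise, take $T_0=n/4-5$ when $U=0$, and $T_0=n(1/4+a/2)$ when $U>0$. Its jump is at least $n/4$. Choose $0<\delta<1/12$ with $a/2-1/4+\delta<\varepsilon$. The probability $P_\theta(U>0)$ increases with $\theta$. It is exponentially small at $(1/2-\delta)n$ and exponentially close to 1 at $(1/2+\delta)n$. By the central limit theorem it is at least $1/3$ at $n/2-9$. Hence:

- If $\theta\le(1/2-\delta)n$, then $e_0\le n/4-5+o(1)$.
- If $\theta\ge(1/2-\delta)n$, then $e_0\le(a/2-1/4+\delta)n$.
- If $\theta\le n/2-9$, then $e_0\ge-n/4+4$.
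- If $n/2-9\le\theta\le(1/2+\delta)n$, then $e_0\ge-n/4+(1/12-\delta)n-5$.
- If $\theta\ge(1/2+\delta)n$, then $e_0\ge-(a/2-1/4)n-o(1)$.

These bounds give $|e_0|\le\varepsilon n-4$. When $\Lambda<\lambda_\varepsilon$, this step with $a\ge\Lambda$ also proves the remark after the theorem.

*Step 2.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $v_0=(a/\Lambda)^{n/2}$ and define the smooth even function
$$g(v)=\chi(|v|/v_0)\,|v|^{-2(k_0-1)/n}\exp\big(\Theta|v|^{2/n}\big),\qquad|v|\le1,$$
with $g=0$ for $|v|\le v_0$.

Let $\mathcal D=v\,d/dv$. On $[v_0,1]$, each $\mathcal D^l\chi(v/v_0)$ is bounded by a constant, and $|\mathcal D^lv^{-2(k_0-1)/n}|\le1/v_0$ because $2(k_0-1)<n$. Also $|\mathcal D^l(\Theta v^{2/n})|\le2\Lambda$ for $l\ge1$. Since $v^jg^{(j)}$ is a fixed linear combination of $\mathcal Dg,\dots,\mathcal D^jg$, we get
$$\max|g^{(j)}|\le C_je^\Theta v_0^{-j-1}.$$

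Take $D=\lceil e^{\eta n}/v_0\rceil$ and a fixed $j$ with $j\eta>\Lambda+\frac12\log(\Lambda/a)$. Jackson's theorem gives a real polynomial $P$ of degree at most $D$ with
$$\max_{[-1,1]}|P-g|\le C_j'\,e^{\Theta-j\eta n}/v_0\le1/\Theta .$$
Replacing $P$ by its even part, write $P(v)=\sum_{l\le D/2}c_lv^{2l}$.

Let $T_1$ have $t_0=0$ and jumps $d_k=c_l\,(k-1)!/\Theta^{k-1}$ at $k=k_0+ln$. For $0\le\theta\le\Theta$ and $v=(\theta/\Theta)^{n/2}$, equation (6) gives
$$\frac d{d\theta}\operatorname E_\theta(T_1)=e^{-\theta}(\theta/\Theta)^{k_0-1}P(v).$$
With $g$ in place of $P$, the right side would equal $\chi(v/v_0)$. So it is within $1/\Theta$ of that function, which rises from 0 to 1 between $\theta=an$ and $\theta=2^{2/n}an$. Since $a<3/2$,
$$\big|\operatorname E_\theta(T_1)-(\theta-an)^+\big|\le1+an(2^{2/n}-1)\le4\quad\text{on }[0,\Theta].$$
Thus $T=T_0+T_1$ satisfies the bias constraint.

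*Step 3.* We have $|P|\le e^{O(n)}$ on $[-1,1]$, so Bernstein's inequality gives $|c_l|\le(1+\sqrt2)^De^{O(n)}$. There are at most $D$ nonzero jumps, all with $k\le nD$. Hence $\log\sup|T|=O(nD\log(nD))$, and
$$\log\log V_n\le\log D+O(\log n)=\Big(\frac12\log\frac\Lambda a+\eta\Big)n+O(\log n).$$
Let $\eta\downarrow0$ and $a\uparrow\lambda_\varepsilon$. A diagonal choice gives one sequence of estimators that attains the limit. ∎

### A.4 Proof of Theorem 2

Part (a) follows from Theorem 4, which is proved independently in A.6. Take $w$ constant and use any exponent in $(p,p_n)$.

For (b), let $T\in\mathcal T_{p_n}$ have $|b|\le B$ on $[0,\infty)$. The conjugate exponent of $p_n$ is $n/2$, so $M(\Theta)=o(\Theta^{n/2})$. Let $\Theta\to\infty$ in (3), take $\rho=k/\sigma$, and use $k!\le e\sqrt k\,(k/e)^k$. This gives
$$|d_k|\le(1+2B)\,e\sqrt k\,\sigma^k.\tag{7}$$
So $T$ has all moments, and $B_{n,p}$ does not depend on $p\ge p_n$. The choice $T=U$ shows that $B_n\le n/2$.

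The sequences $(t_0,(d_k))$ that satisfy (7) and $|t_0|\le B$ form a compact set in the product topology. By dominated convergence, each value $b(\theta)$ is continuous on this set. Note also that $t_0=b(0)$. Consequently the set
$$\mathcal B_B=\{\text{bias functions of estimators in }\mathcal T_{p_n}\text{ with }\sup|b|\le B\}$$
is convex and compact under pointwise convergence. The infimum $B_n$ is therefore attained. It is positive because no estimator is unbiased.

For the lower bound, we may assume that $B\le n/2$ and, after enlarging $C$, that $n$ is large. We use only the two facts
$$|d_k|\le6(1+n)k^{3/2}\sigma^k,\qquad\operatorname E_\theta(e^{sY})\le e^{\theta(e^s-1)}\quad(s\in\mathbb R).\tag{8}$$

Let $\Delta=5\sqrt{n\log n}$, and let $\theta$ be $n/2+\Delta$ or $3n/2-\Delta$. Apply Markov's inequality with $s=\sqrt{(\log n)/n}$, using $e^{\pm s}-1\le\pm s+s^2$. This gives
$$P_\theta(Y<k_0)\le n^{-7/2},\qquad P_\theta(Y\ge k_0+jn)\le n^{-7/2}e^{-(j-1)sn}\quad(j\ge1).$$
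Since $\sigma^n\to1$, (8) gives $|d_{k_0+jn}|\le C'n^{5/2}(j+1)^{3/2}2^j$. Therefore
$$|\mu(\theta)-t_0-d_{k_0}|\le|d_{k_0}|P_\theta(Y<k_0)+\sum_{j\ge1}|d_{k_0+jn}|P_\theta(Y\ge k_0+jn)=O(1/n).$$
The two values of $\theta$ are $n-2\Delta$ apart, so $2B\ge n-2\Delta-O(1/n)$. ∎

### A.5 Proof of Theorem 3

Put $\gamma=\cos(2\pi/n)$, $\nu=\sin(2\pi/n)$ and $A_0=1/\sin(\pi/n)$. The dominant terms of (4) are the conjugate pair $j=1,n-1$, and $2/|1-\omega|=A_0$. Hence, for some phase $\varphi$,
$$e^{\kappa\theta}b^\circ(\theta)=A_0\,c(\theta)+o(1),\qquad c(\theta)=\cos(\nu\theta+\varphi).$$
This proves the equality for $U^\circ$.

Suppose that $\ell=\limsup e^{\kappa\theta}|b(\theta)|$ is finite for some $T\in\mathcal T_{p_n}$. Let $J$ now be the series of $T-U^\circ$, so that $M(R)=o(R^{n/2})$. Put $H(\theta)=e^\theta(b(\theta)-b^\circ(\theta))$, which is $O(e^{\gamma\theta})$. By (6), $J'=H'-H$, that is,
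$$J(x)=H(x)-H(0)-\int_0^xH(s)\,ds.\tag{9}$$

*The cases $n=3,4$.* Here $\gamma\le0$, so there is $A\ge1$ with $|J(x)|\le A(1+x)\le(A/\alpha)e^{\alpha x}$ for all $x\ge0$ and $0<\alpha\le1$. Lemma 1, with $\Theta\to\infty$ and $\alpha=1/|z|$, gives $|J(z)|\le Ae^\sigma|z|$ for $|z|\ge1$.

So $J$ is a polynomial of degree at most one. Since $k_0=2$, it vanishes. Then $T-U^\circ$ is a constant whose mean tends to zero, and $T=U^\circ$.

*The case $n\ge5$.* Here $\gamma>0$, so $|J(x)|\le Ae^{\gamma x}$. Lemma 1 with $\Theta\to\infty$ gives $|J(z)|\le Ae^{\gamma(x+\tau y)}$ in the sector. Note that $\gamma\tau<\nu$, because $\tan(\pi/n)<\tan(2\pi/n)$.

Fix $\xi\ge\nu$ and let $s=\gamma+\delta-i\xi$ with $\delta>0$. For $0\le\arg z\le\pi/n$,
$$|J(z)e^{-sz}|\le Ae^{-\delta x-(\xi-\gamma\tau)y}.$$
We may therefore rotate the path of $\widehat J(s)=\int_0^\infty J(x)e^{-sx}dx$ to the ray $\arg z=\pi/n$. This shows that $|\widehat J(s)|\le A/\{(\xi-\gamma\tau)\sin(\pi/n)\}$ for every $\delta$. By (9), the Laplace transform
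$$\widehat H(s)=\frac{s\widehat J(s)+H(0)}{s-1}$$
also stays bounded as $\delta\downarrow0$.

Write $\langle F\rangle=\lim_{\delta\downarrow0}\delta\int_0^\infty e^{-\delta\theta}F(\theta)\,d\theta$. For periodic $F$ this is the average over a period. We have shown that $\langle e^{\kappa\theta}(b-b^\circ)e^{i\xi\theta}\rangle=0$ for $\xi\ge\nu$. By conjugation, the same holds for $\xi\le-\nu$.

The function $c^{2l-1}$ is a finite combination of such exponentials. Using Hölder's inequality in the last step,
$$A_0\langle c^{2l}\rangle=\langle e^{\kappa\theta}b\,c^{2l-1}\rangle\le\ell\,\langle|c|^{2l-1}\rangle\le\ell\,\langle c^{2l}\rangle^{1-1/(2l)}.$$
Hence $\ell\ge A_0\langle c^{2l}\rangle^{1/(2l)}$, and the right side tends to $A_0$ as $l\to\infty$. ∎

### A.6 Proof of Theorem 4

#### A.6.1 Sufficiency

Assume that $w(\theta)=o(\theta^q)$. Since $p<p_n$, the number $h=2q/n$ exceeds 1. Put $W(x)=w(x)+2x$, which is also $o(x^q)$.

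*Step 1: a symmetric function with fast decay.* We use an infinite product in the manner of Ingham (1934). Choose an integer $r$ with $2r>h$, and set $\psi(\zeta)=1-\sin^{2r}\zeta$. Then $0\le\psi\le1$ on $\mathbb R$, and $\psi\le e^{-c}$ on $[1,2]$ with $c=\sin^{2r}1$. For complex $\zeta$,
$$\log|\psi(\zeta)|\le\log(1+\sinh^{2r}|\zeta|)\le C\min(|\zeta|,|\zeta|^{2r}).$$

Let $N_j=\lceil W(2^{2(j+1)/n})/c\rceil$, so that $N_j=o(2^{jh})$, and define
$$\Gamma(z)=\prod_{j\ge0}\psi\big(2^{-j}z^{n/2}\big)^{N_j}.$$
Since $\psi$ is even, each factor is an entire function of $z^n$ with real coefficients. The product converges locally uniformly because $\sum N_j2^{-2rj}<\infty$.

With $s=|z|^{n/2}$,
$$\log|\Gamma(z)|\le C\sum_jN_j\min\big(2^{-j}s,(2^{-j}s)^{2r}\big)=o(s^h)=o(|z|^q).$$
Indeed, the sum with $2^{jh}$ in place of $N_j$ is $O(s^h)$ because $1<h<2r$, and each fixed term is $O(s)$.

For $2^{2j/n}\le x\le2^{2(j+1)/n}$, the $j$th factor is at most $e^{-W(x)}$. Thus $\Gamma(0)=1$ and $0\le\Gamma(x)\le Ce^{-W(x)}$ for all $x\ge0$.

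*Step 2: a function that selects one ray.* Define
$$I_l(z)=\int_0^z\zeta^{l-1}\Gamma(\zeta)\,d\zeta,\qquad\Phi(z)=\frac1n\Big(1+\sum_{l=1}^{n-1}\frac{I_l(z)}{I_l(+\infty)}\Big).$$
Each $I_l(+\infty)$ is positive and finite, and $I_l(\omega^jx)=\omega^{jl}I_l(x)$. For $0\le j<n$ we have $\frac1n\sum_{l=0}^{n-1}\omega^{jl}=\mathbf 1\{j=0\}$. Hence, for $x\ge0$,
$$\big|\Phi(\omega^jx)-\mathbf 1\{j=0\}\big|\le C\int_x^\infty(1+s)^ne^{-W(s)}ds\le C_1e^{-w(x)-x}.\tag{10}$$

*Step 3: the estimator.* Let $S=\max(1,nC_1)$. Define $J$ by $J(0)=0$ and
$$J'(z)=\sum_{j=0}^{n-1}\omega^{-j(k_0-1)}\,\Phi(S\omega^jz)\,e^{\omega^jz}.$$
This sum keeps the Taylor coefficients of $n\Phi(Sz)e^z$ whose index is congruent to $k_0-1$ modulo $n$. So $J$ has real coefficients and exponents in $\mathcal K$. Also $M(R)=o(R^q)$. By Lemma 2, $J$ defines an estimator in $\mathcal T_p$ for any choice of $t_0$.

By (6),
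$$b'(\theta)=\sum_{j=0}^{n-1}\omega^{-j(k_0-1)}\big(\Phi(S\omega^j\theta)-\mathbf 1\{j=0\}\big)e^{(\omega^j-1)\theta}.$$
Then (10) gives $|b'(\theta)|\le nC_1e^{-w(\theta)-S\theta}$. Choose $t_0$ so that $b(\theta)\to0$ at infinity. Integrating from $\theta$ to $\infty$ gives $|b(\theta)|\le e^{-w(\theta)}$.

#### A.6.2 Necessity

Suppose that $T\in\mathcal T_p$ has $|b|\le e^{-w}$, and that $w(R)\ge\delta R^q$ along a sequence $R\to\infty$ for some $\delta>0$. By Lemma 2, $b$ extends to an entire function with $b'=e^{-z}J'-1$. Since $q>1$, we have $\log^+\max_{|z|\le3R}|b(z)|=o(R^q)$.

Consider the disc $|z|<3R$ slit along $[R,2R]$. By scaling, the harmonic measure of the slit is at least an absolute constant $c>0$ on $|z|\le R/2$. On the slit, $\log|b|\le-\delta R^q$. The two-constants theorem gives
$$\log|b(z)|\le-c\delta R^q+o(R^q)\qquad(|z|\le R/2).$$
Hence $b\equiv0$, which is impossible. ∎

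### A.7 Proof of Theorem 5

Let $N=mn$ and $\theta=N\phi$. Write $T=N\hat\phi$ in the form (1), with $d_k=0$ for $k>N$. Let $B$ be its largest absolute bias for $\theta$. We may assume that $B\le n/2$.

Put $x=\phi/(1-\phi)$ and $J(z)=\sum_kd_k\binom Nkz^k$. Since
$$\frac d{dx}P(Y\ge k)=k\binom Nkx^{k-1}(1+x)^{-N-1},$$
we have
$$J'(x)=(1+x)^{N+1}\frac{d}{dx}\operatorname E(T)=N(1+x)^{N-1}+(1+x)^{N+1}\frac{db}{dx}.$$
Integration by parts gives $|J(x)|\le(1+2B)(1+x)^{N+1}$ for $x\ge0$.

In the sector $0\le\arg z\le2\pi/n$, the real part of $1+(1-i\tau)z$ is at least $1+|z|$. So $J(z)/(1+(1-i\tau)z)^{N+1}$ is holomorphic there, is bounded by $1+2B$ on both rays, and tends to zero at infinity. The maximum principle and the symmetry of $J$ give
$$|J(z)|\le(1+2B)(1+\sigma|z|)^{N+1}\quad\text{for all }z.$$

For $k\le N$, Cauchy's estimate on the circle $\sigma|z|=k/(N+1-k)$ yields
$$|d_k|\binom Nk\le(1+2B)\,\sigma^k\,\frac{\binom{N+1}k}{P(Z=k)},\qquad Z\sim\text{Binomial}\Big(N+1,\frac k{N+1}\Big).$$
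Because $f_j(j)$ decreases in $j$,
$$P(Z=k)=\frac{f_k(k)\,f_{N+1-k}(N+1-k)}{f_{N+1}(N+1)}\ge f_k(k)\ge\frac1{e\sqrt k}.$$
Also $\binom{N+1}k/\binom Nk\le k+1$. So the first inequality in (8) holds.

The second holds because $(1+\phi(e^s-1))^N\le e^{\theta(e^s-1)}$. As $N\ge2n$, both values of $\theta$ used at the end of A.4 are available. That argument gives $B\ge n/2-C\sqrt{n\log n}$, and we divide by $N$. ∎

### A.8 Proof of Corollary 1

Put $a=n_2/n_1$. Estimators of the form $T_2(U_2)-aT_1(U_1)$ give the upper bound.

For the lower bound, fix $n$, $\eta>0$ and $K\ge n/2$. We claim that there are finitely supported probability measures $P^+,P^-$ on $[0,\infty)$ such that
$$\int b\,d(P^+-P^-)\ge2B_{n,p}-\eta\quad\text{for every }T\in\mathcal T_p\text{ with }\sup|b|\le K.\tag{11}$$
If $p<p_n$, take $P^+=P^-$. Otherwise, note that for each $b\in\mathcal B_K$ the supremum of the left side over $P^\pm$ is $\sup b-\inf b$. This is at least $2B_n$, since a constant may be added to $T$. The set $\mathcal B_K$ is convex and compact by A.4, so the minimax theorem gives (11).

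Now let an estimator of $\beta$ with finite $p$th moments have bias $b(\theta_1,\theta_2)$ with $|b|\le B$. For fixed $\theta_1$, average it over $U_1$ and add $a\theta_1$. By Jensen's inequality, this gives an estimator of $\theta_2$ in $\mathcal T_p$, and its bias is $b(\theta_1,\cdot)$. In the same way, $-b(\cdot,\theta_2)/a$ is the bias of an estimator of $\theta_1$ in $\mathcal T_p$.

Take $K$ large, and let $P_1^\pm,P_2^\pm$ satisfy (11) for $n_1,n_2$. Then
$$\begin{aligned}2B&\ge\iint b\,dP_1^-dP_2^+-\iint b\,dP_1^+dP_2^-\\&=\iint b\,dP_1^-\,d(P_2^+-P_2^-)+\iint(-b)\,d(P_1^+-P_1^-)\,dP_2^-\\&\ge(2B_{n_2,p}-\eta)+a(2B_{n_1,p}-\eta).\end{aligned}$$
Let $\eta\downarrow0$. The statement for $p=2$ follows from Theorem 2(b). ∎

### A.9 Proof of Result 1

Here $\mathcal K=\{21,63,\dots\}$. Suppose that $\operatorname{Var}_\theta(T)\le\exp(10^7)$ for some $\theta\in[1,50]$. Lemma 2(d) gives $M(50)<5.1\times10^6$. We also have $(21/50)^{21}<1.3\times10^{-8}$ and $21(\sigma-1)<0.059$. So (3), with $B=5$ and $\rho=21$, yields
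$$|d_k|f_k(21)\le11\,e^{0.059+0.085}<13 .$$

For $k\ge21$, comparison with a geometric series gives $P_{11}(Y\ge k)\le2f_k(11)$. Since $e^{10}(11/21)^{21}<0.028$,
$$|\mu(11)-\mu(0)|\le\sum_{k\in\mathcal K}|d_k|P_{11}(Y\ge k)\le26\sum_{k\in\mathcal K}e^{10}\Big(\frac{11}{21}\Big)^k<0.8 .$$
But the bias constraint requires $\mu(11)\ge6$ and $\mu(0)\le5$, a contradiction. ∎
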